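# Sharp Error Bounds for Kernelized Locality-Sensitive Hashing with Random Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Locality-Sensitive Hashing (KLSH) draws $p$ landmarks uniformly from a database and builds each of $b$ hash functions from $t$ of them. Xia, Wu, Hoi and Jin bounded the mean squared error with which its uncentered projections reproduce the kernel by a spectral tail plus terms of order $p^{-1/4}$ and $p^2/(tb)$. Their argument needs isotropic selection vectors, and the bound fails for 0/1 vectors when $t\ge2$. We restore isotropy with random signs. For every kernel with $\kappa(x,x)\le1$ and every $t$, the expected error is then at most $1/p+5/b$. The term $1/p$ can be replaced by $O(\sum_i\min(\mu_i,1/p)^2)$, where the $\mu_i$ are the normalized eigenvalues. For kernels with $\kappa(x,x)=1$ we also analyze the binary codes, whose expected error is $O(\sum_i\min(\mu_i,1/t)+1/b)$. Both bounds have high-probability versions, and neither needs an eigengap or incoherence. For $t\ge3$, both are optimal up to constants over every eigenvalue-decay class that allows a second eigenvalue of $1/t$, provided $b\ge t$ in the binary case.

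**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Locality-sensitive hashing, Kernel methods, Sparse random projections, Binary codes

## 1. INTRODUCTION

Image retrieval systems often measure similarity by a kernel whose feature map is unavailable. Hashing by random hyperplanes [4] cannot be run directly in such a space. KLSH [16] avoids the difficulty by sampling $p$ landmarks, whitening them, and adding $t$ of the whitened landmarks to obtain each of $b$ hyperplanes. How the three parameters affect accuracy is the basic theoretical question about the method.

Xia et al. [25] addressed this question by comparing the kernel with the inner products of the real-valued KLSH projections. To certify mean squared error $\epsilon$, their main theorem needs a small spectral tail, $p=\Omega(\epsilon^{-4})$ landmarks, and $b=\Omega(p^2/(t\epsilon))$ hash functions. It says nothing about the bits that are actually stored. Moreover, it requires isotropic selection vectors, which 0/1 vectors are not (Section 3.1).

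We therefore attach an independent random sign to each selected landmark. This supplies the isotropy used in [25] and leaves their estimator unchanged when $t=1$. For this algorithm we prove three results.

First, when $\kappa(x,x)\le1$, taking $p$ and $b$ of order $1/\epsilon$ suffices for every spectrum and every $t$ (Theorem 2). General results on sparse projections lose a factor $p/t$ here. We remove it by showing that the whitening in KLSH spreads the energy of the database almost evenly over the $p$ coordinates.

Second, when $\kappa(x,x)=1$, we bound the collision probability error of any two points by a computable quantity (Theorem 3). From this we derive a spectral bound for the binary codes (Theorem 4).

Third, we give matching lower bounds over eigenvalue-decay classes, under the mild restrictions stated in Section 5. The parameter $t$ turns out to affect the worst-case error of the projections only by a constant, but to determine that of the bits.

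Section 2 discusses earlier work. Sections 3 and 4 analyze the projections and the binary codes, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

The relevant literature falls into two groups: analyses of the individual steps of KLSH, and analyses of the whole algorithm.

In the first group, the landmark step is a Nyström approximation. The bound of [7] used in [25] was later improved under eigengap or coherence assumptions [10, 14]. Without such assumptions, ridge leverage bounds [2, 20] give a mean squared error of order $\sum_i\min(\mu_i,\ln p/p)^2$ for uniform sampling. Our Lemma 2 has no logarithm. It is an auxiliary result that adapts the one-step potential arguments developed for randomly pivoted Cholesky [5, 8, 23].

The projection step is a very sparse random projection, whose variance is of order $p/(tb)$ on unfavorable vectors [17]. The usual remedy is a preliminary random transform [1], and Smola [22] studies sparse one-bit sketches built in that way. Our algorithm uses no such transform. The sign step calls for a normal approximation with possibly singular covariance, a subject with much recent progress [6, 9, 18]. We prove the small special case that we need (Lemma 3) and claim no novelty for it.

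In the second group, the closest work after [25] is by Jiang, Que and Kulis [13]. They interpret KLSH as kernel PCA followed by hashing and prove a retrieval bound. That bound depends on an eigengap and assumes exactly Gaussian hyperplanes, and they leave the error due to finite $t$ to a finer analysis. They also observe that [25] omits the centering step of [16]. We work in the uncentered setting of [25], so our statements are not formally comparable with theirs. In that setting we account for finite $t$ and need no eigengap.

| Symbol | Meaning |
|---|---|
| $n,\ p$ | numbers of data points and landmarks |
| $b,\ t$ | number of hash functions, landmarks per function |
| $K_a,\ K$ | kernel matrices of the database and of the landmarks |
| $\lambda_i,\ \mu_i=\lambda_i/n$ | eigenvalues of $K_a$ in decreasing order, and their normalization |
| $\mathcal F(p)$ | $\sum_i\min(\mu_i,1/p)^2$ |
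| $\mathcal T(t)$ | $\sum_i\min(\mu_i,1/t)$ |
| $L$ | $\ln(e/\delta)$, for a failure probability $\delta\in(0,1)$ |
| $C,\ c$ | positive absolute constants, varying from line to line |

Table 1: Notation

## 3. ANALYSIS OF THE KLSH PROJECTIONS

### 3.1 Overview

Throughout, $\kappa$ is positive semidefinite, $\kappa(x,x)\le1$, and $1\le t\le p\le n$. Negative powers of singular matrices are taken on their range, and $\operatorname{sign}(0)=1$.

---
**Algorithm 1** KLSH with random signs

INPUT: data $x_1,\dots,x_n$, kernel $\kappa$, parameters $p,t,b$

1. Draw landmarks $x_1^s,\dots,x_p^s$ uniformly without replacement.
2. Set $K=[\kappa(x_a^s,x_{a'}^s)]_{a,a'}$ and $\mathbf k(x)=(\kappa(x,x_a^s))_a$.
3. Independently for $k=1,\dots,b$, draw a uniform $t$-subset $A$ of $\{1,\dots,p\}$. Let $\mathbf e^k$ have independent uniform signs $\sigma_a$ on $A$ and zeros elsewhere.

OUTPUT: projections $\mathbf h(x)=([\mathbf e^k]^\top K^{-1/2}\mathbf k(x))_{k\le b}$ and codes $\operatorname{sign}\mathbf h(x)$

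---

The error studied in [25] is
$$\mathcal E=\frac1{n^2}\sum_{i,j=1}^n\Big(\kappa(x_i,x_j)-\frac p{tb}\mathbf h(x_i)^\top\mathbf h(x_j)\Big)^2 .$$
Theorem 2 of [25] asserts that if $m/\epsilon^4\le p/[64(1+\sqrt{8\log(1/\delta)})^2]$, then with probability $1-2\delta$,
$$\mathcal E\le\frac3n\sum_{i>m}\lambda_i^2+3\epsilon+\frac{6p^2\ln(2/\delta)}{bt}.\tag{1}$$

Its proof uses $\mathrm E\,\mathbf e\mathbf e^\top=(t/p)I$. This holds in Algorithm 1. Without the signs it fails for $t\ge2$, and so does (1). Indeed, for $\kappa\equiv1$ every unsigned projection equals $t/\sqrt p$, so $\mathcal E=(t-1)^2\ge1$. The right side of (1) is below 1 for $m=1$, $\epsilon=0.1$, and suitably large $p$ and $b$. The same failure occurs for the invertible matrix $K_a=(1-\eta)\mathbf 1\mathbf 1^\top+\eta I$ with small $\eta>0$.

### 3.2 Preliminaries

Let $\phi_i$ and $\psi_a$ be the feature vectors of the data and the landmarks. We work in the finite-dimensional space spanned by the points under discussion. Put
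$$\Sigma=\frac1n\sum_i\phi_i\phi_i^\top,\qquad Q=\sum_a\psi_a\psi_a^\top,\qquad u_a=Q^{-1/2}\psi_a .$$
The nonzero eigenvalues of $\Sigma$ are the nonzero $\mu_i$, and $\operatorname{tr}\Sigma\le1$. If $P$ is the orthogonal projection onto the range of $Q$, then
$$\sum_au_au_a^\top=P,\qquad\|u_a\|\le1,\qquad u_a^\top Qu_a=\|\psi_a\|^2\le1.\tag{2}$$
For symmetric $M$ and convex $g\ge0$ with $g(0)=0$, Jensen's inequality gives $g(u_a^\top Mu_a)\le u_a^\top g(M)u_a$. Summing over $a$,
$$\sum_ag(u_a^\top Mu_a)\le\operatorname{tr}g(M).\tag{3}$$

The singular value decomposition of $(\psi_1,\dots,\psi_p)$ shows that the $a$-th coordinate of $K^{-1/2}\mathbf k(x)$ is $u_a^\top\phi(x)$. Define
$$Y=\sqrt{p/t}\ \Sigma^{1/2}\sum_{a\in A}\sigma_au_a,\qquad\Gamma=\Sigma^{1/2}P\Sigma^{1/2},\qquad\widehat\Gamma=\frac1b\sum_kY_kY_k^\top,$$
where $Y_k$ is the copy of $Y$ built from $\mathbf e^k$. Given the landmarks, $\mathrm E\,YY^\top=\Gamma$.

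For symmetric $M$ we have $n^{-2}\sum_{i,j}(\phi_i^\top M\phi_j)^2=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2$. Hence $\mathcal E=\|\Sigma-\widehat\Gamma\|_F^2$. Writing $\mathcal N=\|\Sigma-\Gamma\|_F^2$ for the Nyström error and $\mathcal R=\|\Gamma-\widehat\Gamma\|_F^2$ for the remainder,
$$\mathrm E\,\mathcal E=\mathrm E\,\mathcal N+\mathrm E\,\mathcal R,\qquad\mathcal E\le2\mathcal N+2\mathcal R.\tag{4}$$

We use four published inequalities.

**(H)** ([12, Theorem 4]; see [11] for matrices.) The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

**(T)** ([24, Corollary 3.3].) For fixed symmetric $M$ and random symmetric $X$, $\mathrm E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathrm Ee^X)$.

**(S)** ([3, Theorem 5].) Let $Z$ be a function of independent variables, and let $Z^{(a)}$ be its value after the $a$-th variable is resampled. Suppose $\sum_a\mathrm E'(Z-Z^{(a)})_+^2\le2Z$, where $\mathrm E'$ averages over the resampling. Then $\ln\mathrm Ee^{sZ}\le s\,\mathrm EZ/(1-2s)$ for $0<s<1/2$.

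**(B)** ([21].) Let $\xi_1,\dots,\xi_b$ be i.i.d. in a Hilbert space, with $\mathrm E\|\xi-\mathrm E\xi\|^q\le\frac12q!\,VM^{q-2}$ for all integers $q\ge2$. Then, with probability at least $1-\delta$,
$$\Big\|\frac1b\sum_k\xi_k-\mathrm E\xi\Big\|^2\le C\Big(\frac{VL}b+\frac{M^2L^2}{b^2}\Big).$$

In bounds with an unspecified $C$, a failure probability that is a fixed multiple of $\delta$ can be reduced to $\delta$ by changing $C$. We do this without comment.

### 3.3 Error Caused by the Selection Vectors

Let $\omega_a=p\,u_a^\top\Sigma u_a$ be the rescaled energy of the database in coordinate $a$, and let $v=\frac1p\sum_a\omega_a^2$. The average of the $\omega_a$ is $\operatorname{tr}\Gamma\le1$. This alone gives only $v\le p$, which is the source of the factor $p/t$ in a generic analysis. For random landmarks much more is true.

**LEMMA 1.** *Let $\alpha=1-1/e$. Then:*

*(i) $\mathrm Ev\le3$;*

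*(ii) $v\le72+256L^2/p$ with probability at least $1-\delta$;*

*(iii) $\mathrm E\,\frac1p\sum_ae^{\alpha\omega_a}\le2e$.*

PROOF. (i) Let $\Delta=p\Sigma-Q$. For independent landmarks $\mathrm E\|\Delta\|_F^2\le p$, and (H) gives the same bound without replacement. By (2), $u_a^\top\Delta u_a=\omega_a-\|\psi_a\|^2$, so $\omega_a^2\le(u_a^\top\Delta u_a)^2+2\omega_a$. Now (3) gives $v\le\|\Delta\|_F^2/p+2$.

(ii) We use the self-localization idea for offset processes from [15]. For $G\succeq0$ with $\|G\|_F\le1$, put $\tau(G)=\frac1n\sum_i(\phi_i^\top G\phi_i)^2$, and note that $\tau(G)\le\operatorname{tr}G\Sigma$. Maximizing over such $G$, let
$$Z=\max_G\Big\{\operatorname{tr}(G\Delta)-\frac p2\tau(G)\Big\}.$$

Suppose first that the landmarks are independent. Then $\mathrm EZ\le\mathrm E\|\Delta\|_F\le\sqrt p$. Let $G$ be a maximizer. Since $sG$ is feasible for $0\le s\le1$, the derivative at $s=1$ is nonnegative. Thus $\operatorname{tr}(G\Delta)\ge p\tau(G)$, and so $Z\ge p\tau(G)/2$.

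Replacing one landmark by $\psi'$ lowers $Z$ by at most $\psi'^\top G\psi'$. The sum in (S) is therefore at most $p\tau(G)\le2Z$, and $\ln\mathrm Ee^{Z/4}\le\sqrt p/2$. Since $e^{Z/4}$ is convex in $Q$, this also holds without replacement. Hence $Z\le2\sqrt p+4L$ with probability at least $1-\delta$.

Let $D$ be the positive part of $\frac p2\Sigma-Q$. Then $\|D\|_F=\max_G\operatorname{tr}G(\frac p2\Sigma-Q)\le Z$, and $\omega_a/2\le1+u_a^\top Du_a$ by (2). Inequality (3) gives $v\le8+8Z^2/p$, which proves (ii).

(iii) Let $X=\alpha p\Sigma-Q$. As in [19], we use $g(s)=e^s-1-s$ to avoid dependence on the dimension. Since $e^{-s}\le1-\alpha s$ on $[0,1]$, a uniform data vector $\psi$ satisfies $\log\mathrm Ee^{-\psi\psi^\top}\preceq-\alpha\Sigma$. For independent landmarks, $p$ applications of (T) give $\mathrm E\operatorname{tr}e^X\le\operatorname{tr}I$. Consequently
$$\mathrm E\operatorname{tr}g(X)\le-\mathrm E\operatorname{tr}X\le(1-\alpha)p .$$
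By (H), this holds without replacement as well. Finally, (2) and (3) give
$$e^{-1}\sum_ae^{\alpha\omega_a}\le\sum_ae^{u_a^\top Xu_a}\le\operatorname{tr}g(X)+p+\alpha p .$$
Taking expectations proves (iii). $\square$

**THEOREM 1.** *For every $1\le t\le p$, we have $\mathrm E\,\mathcal R\le(2+3/t)/b$. With probability at least $1-\delta$,*
$$\mathcal R\le C\Big(\frac Lb+\frac{L^3}{pb}+\frac{L^4}{b^2}\Big).$$

PROOF. Fix the landmarks and write $c_{aa'}=u_a^\top\Sigma u_{a'}$. Then $\sum_ac_{aa}\le1$ and $\sum_{a,a'}c_{aa'}^2=\|\Gamma\|_F^2\le1$. Two distinct indices both lie in $A$ with probability at most $t^2/p^2$. Averaging over the signs and then over $A$,
$$\mathrm E\|Y\|^4\le\frac pt\sum_ac_{aa}^2+\sum_{a\ne a'}(c_{aa}c_{a'a'}+2c_{aa'}^2)\le\frac vt+1+2\|\Gamma\|_F^2 .$$
The conditional mean of $\mathcal R$ is $(\mathrm E\|Y\|^4-\|\Gamma\|_F^2)/b\le(2+v/t)/b$. Lemma 1(i) gives the first claim.

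For the second claim, fix landmarks that satisfy Lemma 1(ii) and $\frac1p\sum_ae^{\alpha\omega_a}\le2e/\delta$. By Lemma 1(iii) and Markov's inequality, this excludes probability at most $2\delta$. Put
$$s=\frac1t\sum_{a\in A}\omega_a=\mathrm E_\sigma\|Y\|^2,\qquad\Lambda=\alpha^{-1}\ln(2eb/\delta^2).$$
Jensen's inequality gives $\mathrm Es^2\le v$ and $\mathrm Ee^{\alpha s}\le2e/\delta$. Hence $\Pr(s>\Lambda)\le\delta/b$.

Let $\xi=YY^\top1_{\{s\le\Lambda\}}$. With probability at least $1-\delta$, this truncation changes none of the $b$ summands of $\widehat\Gamma$. Its bias satisfies
$$\|\Gamma-\mathrm E\xi\|_F\le\mathrm E[s1_{\{s>\Lambda\}}]\le\sqrt{v/b}.$$
Khintchine's inequality in each coordinate, followed by Minkowski's inequality, gives $\mathrm E_\sigma\|Y\|^{2q}\le(2q-1)!!\,s^q\le2^{q-1}q!\,s^q$. Therefore
$$\mathrm E\|\xi-\mathrm E\xi\|_F^q\le2^q\,\mathrm E\|\xi\|_F^q\le\tfrac12q!\,(16v)(4\Lambda)^{q-2}.$$
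By (B), $\mathcal R\le C(vL/b+\Lambda^2L^2/b^2)$ outside a total probability of $4\delta$.

Substitute $v\le C(1+L^2/p)$ and $\Lambda\le C(L+\ln b)$. The only term not of the stated form is $L^2\ln^2b/b^2$. It is at most $L^4/b^2$ if $\ln b\le L$, and at most $L\ln^3b/b^2\le CL/b$ otherwise. $\square$

### 3.4 Total Approximation Error

The next lemma controls the landmarks, both here and in Section 4. Write $\|\cdot\|_{(r)}$ for the Schatten $r$-norm.

**LEMMA 2.** *Let $\gamma\ge1$, $W=(I+Q/\gamma)^{-1}$, $r\in\{1,2\}$, and let $m\ge0$ be an integer. With probability at least $1-\delta$,*
$$\|\Sigma^{1/2}W\Sigma^{1/2}\|_{(r)}\le\Big(\sum_{i>m}\mu_i^r\Big)^{1/r}+\frac{4e(2\gamma m^{1/r}+L)}p .$$

PROOF. Let $\Sigma_m$ be the part of $\Sigma$ belonging to its $m$ largest eigenvalues. Put $M=W^{1/2}\Sigma_mW^{1/2}$ and $F=\|M\|_{(r)}$. The left side of the claim equals $\|W^{1/2}\Sigma W^{1/2}\|_{(r)}$, which is at most $F+\|\Sigma-\Sigma_m\|_{(r)}$. By Markov's inequality it suffices to prove
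$$(\mathrm EF^L)^{1/L}\le\frac1{\rho p},\qquad\text{where }\rho=\frac1{4(2\gamma m^{1/r}+L)}.\tag{5}$$
Matrix inversion is operator convex, so $F=\|\Sigma_m^{1/2}W\Sigma_m^{1/2}\|_{(r)}$ is convex in $Q$. By (H), we may add independent landmarks one at a time.

Let $W,M,F$ denote the current values, and mark the values after adding $\psi$ by primes. The Sherman–Morrison formula gives
$$W'=W^{1/2}(I-yy^\top)W^{1/2},\qquad y=\frac{W^{1/2}\psi}{\sqrt{\gamma+\psi^\top W\psi}} .$$
Here $\|y\|^2\le1/\gamma$ and $\mathrm E_\psi\,yy^\top\succeq M/(2\gamma)$. Also
$$F'^{\,r}=\operatorname{tr}\big[((I-yy^\top)M)^r\big]\le F^r-y^\top M^ry .$$
This is an equality for $r=1$. For $r=2$ it follows from $(y^\top My)^2\le y^\top M^2y$.

Suppose $F>0$. Put $N=M/F$ and $B=\min(\frac L2N^r,\gamma)$, with the minimum taken on eigenvalues. Then $0\le y^\top By\le1$, so
$$F'^{\,L}\le F^Le^{-y^\top By}\le F^L\big(1-\tfrac12y^\top By\big).$$
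The matrix $N$ has at most $m$ nonzero eigenvalues $z_i$, and $\sum z_i^r=1$. By Cauchy–Schwarz,
$$1\le\operatorname{tr}(BN)\sum_iz_i^{2r-1}\Big(\frac2{Lz_i^r}+\frac1\gamma\Big)\le\operatorname{tr}(BN)\Big(\frac{2m^{1/r}}L+\frac1\gamma\Big).$$
Since $\mathrm E_\psi\,y^\top By\ge F\operatorname{tr}(BN)/(2\gamma)$, we obtain $\mathrm E_\psi F'^{\,L}\le F^L-L\rho F^{L+1}$. This also holds when $F=0$.

Let $f_j=(\mathrm EF^L)^{1/L}$ after $j$ landmarks. Jensen's inequality gives $f_{j+1}^L\le f_j^L(1-L\rho f_j)$. Hence $f_{j+1}\le f_je^{-\rho f_j}\le f_j/(1+\rho f_j)$. Thus $1/f_j$ grows by at least $\rho$ per step until $f_j$ vanishes, which proves (5). $\square$

**THEOREM 2.** *Assume $\kappa(x,x)\le1$. For all $1\le t\le p\le n$ and $b\ge1$, Algorithm 1 satisfies*
$$\mathrm E\,\mathcal E\le\min\Big\{\frac1p,\ C\mathcal F(p)\Big\}+\frac{2+3/t}b .$$
*With probability at least $1-\delta$,*
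$$\mathcal E\le C\Big(\sum_i\min(\mu_i,1/p)^2+\frac Lb+\frac{L^2}{p^2}+\frac{L^4}{b^2}\Big).$$

PROOF. Since $(I-P)Q=0$, we have $\mathcal N=\|(I-P)(\Sigma-Q/p)(I-P)\|_F^2$. Hence $\mathrm E\,\mathcal N\le\mathrm E\|\Delta\|_F^2/p^2\le1/p$.

Apply Lemma 2 with $\gamma=1$, $r=2$, and $m$ equal to the number of $\mu_i\ge1/p$. Since $I-P\preceq W$, we get $\mathcal N\le C(\mathcal F(p)+L^2/p^2)$ with probability at least $1-\delta$.

If $m\ge1$, then $\mathcal F(p)\ge1/p^2$, and integrating this tail gives $\mathrm E\,\mathcal N\le C\mathcal F(p)$. If $m=0$, then $\mathcal N\le\|\Sigma\|_F^2=\mathcal F(p)$ always. Both claims now follow from (4), Theorem 1, and $L^3/(pb)\le L^2/p^2+L^4/b^2$. $\square$

For every $m$ we have $\mathcal F(p)\le n^{-2}\sum_{i>m}\lambda_i^2+m/p^2$. At a fixed confidence level, Theorem 2 therefore improves the order of all three terms of (1). The spectral tail is divided by $n^2$ instead of $n$, the term $(m/p)^{1/4}$ becomes $m/p^2$, and $p^2/(tb)$ becomes $1/b$. Combining the later results [17, 20] would give $\sum_i\min(\mu_i,\ln p/p)^2+p/(tb)$. Theorem 2 removes both the logarithm and the factor $p/t$ from that bound.

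**Remark.** For $t\le p/2$, a deterministic shift can replace the signs in the expectation bound. Subtract $(t-\sqrt{t(p-t)/(p-1)})/p$ from every entry of the 0/1 vector. Its second moment becomes $I/\gamma'$, where $\gamma'=p(p-1)/[t(p-t)]\le2p/t$. Use $\gamma'$ in place of $p/t$. Then again $\mathrm E\,YY^\top=\Gamma$, so $\|\mathrm EY\|\le1$. By (H), symmetrization and Khintchine's inequality, $\mathrm E\|Y-\mathrm EY\|^4\le Cv$. Lemma 1(i) gives $\mathrm E\,\mathcal E\le C(\mathcal F(p)+1/b)$.

## 4. ANALYSIS OF THE BINARY CODES

### 4.1 Collision Probability

In this section $\kappa(x,x)=1$ for all $x$, and $\theta(x,x')=\arccos\kappa(x,x')$. A Gaussian hyperplane separates two points with probability $\theta/\pi$ [4]. We first compare sign vectors with Gaussian vectors by classical Fourier smoothing. The constant must not depend on the angle, since near neighbors have small angles.

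**LEMMA 3.** *Let $y,z\in\mathbb R^t$ be unit vectors with $\|y\|_\infty,\|z\|_\infty\le\beta$, and let $\sigma$ be uniform on $\{-1,1\}^t$. Then*
$$\Big|\Pr(\operatorname{sign}\sigma^\top y\ne\operatorname{sign}\sigma^\top z)-\frac{\arccos y^\top z}\pi\Big|\le C\beta .$$

PROOF. It suffices to show that $\mathrm E[\operatorname{sign}(\sigma^\top y)\operatorname{sign}(\sigma^\top z)]$ changes by at most $C\beta$ when $\sigma$ is replaced by a standard Gaussian vector.

Let $\zeta$ have density proportional to $(\sin(s/8)/s)^4$. Then $\mathrm E|\zeta|<\infty$, and the characteristic function $\chi$ of $\zeta$ vanishes outside $[-\frac12,\frac12]$. With $R=1/(2\beta)$, Fourier inversion gives
$$H(s):=\mathrm E\operatorname{sign}(s+\beta\zeta)=\frac2\pi\int_0^R\frac{\sin rs}r\chi(\beta r)\,dr .$$
The Berry–Esseen theorem gives $\Pr(|\sigma^\top y|\le s)\le s+C\beta$. Hence
$$\mathrm E|H(\sigma^\top y)-\operatorname{sign}\sigma^\top y|\le2\Pr(|\sigma^\top y|\le\beta|\zeta|)\le C\beta .$$
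The same holds for $z$ and for Gaussian $\sigma$. We may therefore replace both signs by $H$.

Let $D(w)=\prod_i\cos w_i-e^{-\|w\|^2/2}$. By the product formula for sines and the symmetry between $y$ and $z$, it remains to prove
$$\iint_{0\le s\le r\le R}\frac{|D(ry-sz)-D(ry+sz)|}{rs}\,ds\,dr\le C\beta.\tag{6}$$
For $\|w\|_\infty\le1$, write $D(w)=e^{-\|w\|^2/2}(e^{-g(w)}-1)$, where $g(w)=\sum_i(-\ln\cos w_i-w_i^2/2)$. Taylor expansion gives $0\le g(w)\le C\|w\|_\infty^2\|w\|^2$ and $\|\nabla g(w)\|\le C\|w\|_\infty^2\|w\|$. Thus
$$|D(w)|+\|\nabla D(w)\|\le C\|w\|_\infty^2e^{-\|w\|^2/4}.$$

On the segment from $ry-sz$ to $ry+sz$ we have $\|w\|_\infty\le2\beta r\le1$ and $\|w\|\ge r-s$. The numerator in (6) is therefore at most $C\beta^2r^2\min(1,s)e^{-(r-s)^2/4}$. Since $r\min(1,s)/s\le1+r-s$, the integrand is at most $C\beta^2(1+r-s)e^{-(r-s)^2/4}$. Its integral is at most $C\beta^2R\le C\beta$. $\square$

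The accuracy of a bit at a point $x$ is governed by
$$\ell(x)=1-\mathbf k(x)^\top\Big(K+\frac ptI\Big)^{-1}\mathbf k(x).$$
Computing $\ell(x)$ takes no kernel evaluations beyond those needed to hash $x$.

**THEOREM 3.** *Assume $\kappa(x,x)=1$ for all $x$, and fix any $p$ landmarks. Let $q(x,x')$ be the probability that one hash function of Algorithm 1 gives $x$ and $x'$ different bits. For all $x,x'$, in the database or not,*
$$\Big|q(x,x')-\frac{\theta(x,x')}\pi\Big|\le C\Big(\sqrt{\ell(x)}+\sqrt{\ell(x')}\Big).$$

PROOF. Let $\gamma=p/t$, $W=(I+Q/\gamma)^{-1}$ and $|f|_W=(f^\top Wf)^{1/2}$. The Woodbury identity gives $\ell(x)=|\phi(x)|_W^2$. Define the random linear map
$$\Pi f=\sqrt\gamma\,(u_a^\top f)_{a\in A}.$$
The bit of $x$ is $\operatorname{sign}\sigma^\top\Pi\phi(x)$, and $\mathrm E\|\Pi f\|^2=\|Pf\|^2$ for every $f$.

Split $f=f_1+f_2$, with $f_1=Q(Q+\gamma I)^{-1}f$ and $f_2=Wf$. The second part is short: $\mathrm E\|\Pi f_2\|^2\le\|f_2\|^2\le|f|_W^2$. The first part has small coordinates, because Cauchy–Schwarz gives, for every $a$,
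$$\gamma(u_a^\top f_1)^2\le\gamma f_1^\top Q^{-1}f_1=\gamma f^\top Q(Q+\gamma I)^{-2}f\le|f|_W^2 .$$
Thus $\|\Pi f_1\|^2$ has mean $\|f_1\|^2$ and, by (H), variance at most $\gamma\sum_a(u_a^\top f_1)^4\le|f|_W^2\|f_1\|^2$. It follows that $\mathrm E(\|\Pi f_1\|-\|f_1\|)^2\le|f|_W^2$. Adding the two parts,
$$\mathrm E\|\Pi f\|_\infty\le2|f|_W,\qquad\mathrm E\big|\|\Pi f\|-\|f\|\big|\le3|f|_W.\tag{7}$$

Write $\phi=\phi(x)$, $\phi'=\phi(x')$ and $\theta=\theta(x,x')$. Let $\eta$ be the largest of the quantities $\|\Pi f\|_\infty$ and $|\|\Pi f\|-\|f\||$ over $f\in\{\phi,\phi',\phi+\phi',\phi-\phi'\}$. By (7), $\mathrm E\eta\le C(\sqrt{\ell(x)}+\sqrt{\ell(x')})$.

Suppose $\eta\le1/2$, and normalize $\Pi\phi$ and $\Pi\phi'$ to unit vectors $y$ and $z$, at angle $\theta'$. Their entries are at most $2\eta$ in absolute value. Normalization moves each vector by at most $\eta$, so $|\|y\pm z\|-\|\phi\pm\phi'\||\le3\eta$. Now
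$$(\|y+z\|,\|y-z\|)=2\big(\cos(\theta'/2),\sin(\theta'/2)\big),$$
and the same identity holds for $\phi,\phi',\theta$. Comparing arc with chord gives $|\theta-\theta'|\le\frac\pi2\cdot3\sqrt2\,\eta$.

By Lemma 3, the probability of different bits given $A$ is within $C\eta$ of $\theta/\pi$. This is trivially true when $\eta>1/2$ as well. Averaging over $A$ completes the proof. $\square$

### 4.2 Total Approximation Error

Let $d_{ij}$ be the Hamming distance between the codes of $x_i$ and $x_j$. The counterpart of $\mathcal E$ for the stored bits is
$$\mathcal B=\frac1{n^2}\sum_{i,j=1}^n\Big(\kappa(x_i,x_j)-\cos\frac{\pi d_{ij}}b\Big)^2 .$$

**THEOREM 4.** *Assume $\kappa(x,x)=1$. For all $1\le t\le p\le n$ and $b\ge1$, Algorithm 1 satisfies $\mathrm E\,\mathcal B\le C(\mathcal T(t)+1/b)$. With probability at least $1-\delta$,*
$$\mathcal B\le C\Big(\sum_i\min(\mu_i,1/t)+\frac Lp+\frac Lb\Big).$$

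PROOF. Put $q_{ij}=q(x_i,x_j)$. Since the cosine is 1-Lipschitz, Theorem 3 gives
$$\mathcal B\le\frac Cn\sum_i\ell(x_i)+\frac C{n^2}\sum_{i,j}\Big(\frac{d_{ij}}b-q_{ij}\Big)^2 .$$
The first term is $C\operatorname{tr}(W\Sigma)$ with $\gamma=p/t$. Lemma 2, with $r=1$ and $m$ equal to the number of $\mu_i\ge1/t$, bounds it by $C(\mathcal T(t)+L/p)$.

Given the landmarks, $[d_{ij}/b]$ is an average of $b$ independent 0/1 matrices with mean $[q_{ij}]$. Apply (B) in the norm $\|\cdot\|_F/n$ with $V=M=1$. The second term is at most $C\min(1,L/b+L^2/b^2)\le CL/b$.

The expectation bound follows by integration, since $\sum_i\mu_i=1$ implies $\mathcal T(t)\ge1/t\ge1/p$. $\square$

## 5. LOWER BOUNDS

The spectrum-free rate of Theorem 2 is optimal for every $t$. The estimated kernel matrix has rank at most $r=\min(p,b)$. If the data form $2r$ equal classes with orthonormal feature vectors, the Eckart–Young theorem gives $\mathcal E\ge1/(4r)$, while Theorem 2 gives $\mathrm E\,\mathcal E\le6/r$.

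To examine the dependence on the spectrum, fix $\nu_2\ge\nu_3\ge\dots\ge0$ with sum at most 1. Let $\mathcal K(\nu)$ consist of all databases with $n\ge p$ and unit-diagonal kernels such that $\mu_j\le\nu_j$ for $j\ge2$.

**THEOREM 5.** *For all $3\le t\le p$ and $b\ge1$, Algorithm 1 satisfies*
$$\sup_{\mathcal K(\nu)}\mathrm E\,\mathcal E\ge c\Big(\sum_{j\ge2}\min(\nu_j,1/p)^2+\frac1b\Big),\qquad\sup_{\mathcal K(\nu)}\mathrm E\,\mathcal B\ge c\sum_{j\ge2}\min(\nu_j,1/t).$$

PROOF. For $\kappa\equiv1$, $Y$ is the scalar $t^{-1/2}\sum_{a\in A}\sigma_a$, so $\mathrm E\,\mathcal E=(2-2/t)/b$. It remains to obtain the two sums, and we may truncate them at an arbitrary index $J$.

Let $g_1,\dots,g_J$ be orthonormal. Choose nonincreasing weights $w_j\le\nu_j/100$ for $2\le j\le J$. Class $j\ge2$ consists of $\lfloor nw_j\rfloor$ points with feature vector $\epsilon g_1+\sqrt{1-\epsilon^2}\,g_j$. The remaining points, at least 99% of the data, form class 1 and have feature vector $g_1$.

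The matrix $K_a/n$ is a rank-one positive semidefinite matrix plus a block-diagonal matrix whose ordered eigenvalues are at most $w_2,w_3,\dots$. Weyl's inequality shows that the instance lies in $\mathcal K(\nu)$. We let $n\to\infty$.

For $\mathcal E$, take $\epsilon=0$ and $w_j=\min(\nu_j,1/p)/100$. With probability at least $0.99$, class $j$ contains no landmark. Its projections then vanish, and its pairs contribute $w_j^2-o(1)$ to $\mathcal E$. Summing over $j$ proves the first bound.

For $\mathcal B$, take $w_j=\min(\nu_j,1/t)/100$ and a small $\epsilon>0$. Let $N_l$ be the number of landmarks in class $l$. For one hash function, let $s_l$ be the sum of the signs selected from class $l$. We claim that classes $1$ and $j\ge2$ receive the same bit whenever $s_1\ne0$ and $s_j=0$.

In that case $N_1>0$, and the range of $Q$ is spanned by the $g_l$ with $N_l>0$. On this range,
$$Q=\sum_lN_lg_lg_l^\top+\epsilon\sum_{l\ge2}N_l(g_1g_l^\top+g_lg_1^\top)+O(\epsilon^2).$$
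Differentiating the inverse square root gives
$$Q^{-1/2}=\sum_{l:N_l>0}\frac{g_lg_l^\top}{\sqrt{N_l}}-\epsilon\sum_{l\ge2}\frac{\sqrt{N_l/N_1}}{\sqrt{N_1}+\sqrt{N_l}}(g_1g_l^\top+g_lg_1^\top)+O(\epsilon^2).$$
The projections of classes $1$ and $j$ are therefore
$$\frac{s_1}{\sqrt{N_1}}+O(\epsilon)\qquad\text{and}\qquad\frac{\epsilon s_1}{\sqrt{N_1}+\sqrt{N_j}}+O(\epsilon^2),$$
including when $N_j=0$. Given $p$ and $J$, there are finitely many configurations $(N_l,s_l)_l$. Hence one small $\epsilon$, independent of $n$, makes the claim true for all of them.

The selected landmarks form a uniform $t$-subset of the data. They meet class $j$ with probability at most $0.01$, and they include at least three points of class 1 with probability at least $0.97$. A sum of three or more signs vanishes with probability at most $3/8$. The two classes thus receive the same bit with probability at least $0.97\cdot\frac58-0.01>0.59$.

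For such a pair, the Hamming distance $d$ satisfies $\mathrm E\,d/b\le0.41$, whereas $0.49\le\theta/\pi\le0.5$ for small $\epsilon$. In this range of $\theta$, we have $|\cos\pi s-\cos\theta|\ge c|s-\theta/\pi|$ for all $s\in[0,1]$. By Jensen's inequality, each such pair has expected squared error at least $c$. For large $n$ these pairs make up a fraction at least $\sum_jw_j$ of all pairs, which proves the second bound. $\square$

The leading eigenvalue adds at most $1/p^2$ to $\mathcal F(p)$ and at most $1/t$ to $\mathcal T(t)$. For $3\le t\le p$, Theorems 2, 4 and 5 therefore give, up to absolute constants,
$$\sup_{\mathcal K(\nu)}\mathrm E\,\mathcal E\asymp\sum_{j\ge2}\min(\nu_j,1/p)^2+\frac1b\qquad\text{if }\nu_2\ge1/p,$$
$$\sup_{\mathcal K(\nu)}\mathrm E\,\mathcal B\asymp\sum_{j\ge2}\min(\nu_j,1/t)\qquad\text{if }\nu_2\ge1/t\text{ and }b\ge t.$$
For example, if $\nu_j\asymp j^{-a}$ with fixed $a>1$, the two rates are $p^{-2+1/a}+1/b$ and $t^{-1+1/a}$. With $t$ fixed, increasing $p$ and $b$ makes the projections arbitrarily accurate but leaves the worst-case error of the bits bounded away from zero.

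## 6. CONCLUSIONS

We determined the worst-case approximation error of uncentered KLSH with random signs, before and after quantization, in the parameter ranges of Section 5. The projections attain the optimal rate $1/p+1/b$ even with one landmark per hash function. The binary codes are instead limited by the spectrum at the scale $1/t$, so accurate projections do not by themselves imply accurate codes. We do not claim that the dependence on $\delta$ is optimal. Extending the analysis to the centered algorithm of [16], and using $\ell(x)$ to guide the allocation of bits among several kernels as in [25], are natural next steps.

## 7. REFERENCES

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1):302–322, 2009.

[2] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

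[3] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 31(3):1583–1614, 2003.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, pages 380–388, 2002.

[5] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[7] P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *JMLR*, 6:2153–2175, 2005.

[8] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

[9] X. Fang, Y. Koike, S.-H. Liu, and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365, 2023.

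[10] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *JMLR*, 17:1–65, 2016.

[11] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[13] K. Jiang, Q. Que, and B. Kulis. Revisiting kernelized locality-sensitive hashing for improved large-scale image retrieval. In *CVPR*, 2015.

[14] R. Jin, T. Yang, M. Mahdavi, Y.-F. Li, and Z.-H. Zhou. Improved bounds for the Nyström method with application to kernel classification. arXiv:1111.2262, 2011.

[15] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

[16] B. Kulis and K. Grauman. Kernelized locality-sensitive hashing for scalable image search. In *ICCV*, 2009.

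[17] P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *KDD*, pages 287–296, 2006.

[18] M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

[19] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017.

[20] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NIPS*, 2017.

[21] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30(1):143–148, 1986.

[22] A. J. Smola. One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730, 2026.

[23] S. Steinerberger. Randomly pivoted partial Cholesky: Random how? arXiv:2404.11487, 2024.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.

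[25] H. Xia, P. Wu, S. C. H. Hoi, and R. Jin. Boosting multi-kernel locality-sensitive hashing for scalable image retrieval. In *SIGIR*, 2012.
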